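\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage[margin=30truemm]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\tilde K}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimizing the Longest Benchmark-Relative Drawdown:\\
Sharp Asymptotics and an Anomalous Ballot Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An investor is measured against a non-replicable benchmark and wants the longest
wait for a new relative high to be as short as possible. We solve this problem
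asymptotically in a constant-coefficient market with compact convex portfolio
constraints. We assume that the best attainable information ratio $\theta$ is
positive, together with a local smoothness condition which, for polyhedral
constraints, excludes only finitely many benchmark drifts. The maximal expected
time until a drawdown first lasts $D$ is asymptotic to a constant times
$D^{3\gamma/2}e^{\theta^2D/2}$, where $\gamma\ge1$ is an explicit constant that
reflects the geometry of the constraints. Over a horizon $T$, the optimal longest
wait is centered at $2\theta^{-2}(\log T-\frac{3\gamma}{2}\log\log T)$, and the
optimal probabilities have a Gumbel limit. Control thus replaces the classical
ballot exponent $3/2$ by $3\gamma/2$. Among strategies that depend only on the
depth of the drawdown, the best exponent is exactly $1+\sqrt\gamma/2$. The proofs
rest on exact large-time asymptotics for a fully nonlinear Bellman equation on a
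half-line.
\end{abstract}

\section{Introduction}

A delegated portfolio manager is usually judged against a benchmark, and a long
run of underperformance can end the mandate; see Goyal and Wahal~\cite{GW}.
Sekine and Wunsch~\cite{SW} study this concern in continuous time. For a
non-replicable benchmark, they minimize the discounted time during which the
drawdown of relative wealth exceeds a tolerance, and they find an optimal exposure
that depends on the current depth of the drawdown. The revised version of their
paper also settles strong well-posedness of the closed loop and the long-run
average problem. Related occupation-time criteria appear in Bayraktar and
Young~\cite{BY}, Angoshtari, Bayraktar and Young~\cite{ABY}, and
Brinker~\cite{Br}.

An occupation time adds up all episodes, so it cannot distinguish many short
drawdowns from one long drawdown. In this paper we keep the market model of
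\cite{SW} and control the length of the \emph{longest single} drawdown. The age of
the current drawdown then becomes a second state variable, and the problem no
longer reduces to an ordinary differential equation.

For uncontrolled processes, excursion lengths have been studied extensively; see
Chesney, Jeanblanc-Picqu\'e and Yor~\cite{CJY}, Landriault, Li and
Zhang~\cite{LLZ}, Lkabous and Palmowski~\cite{LP}, and Wu~\cite{Wu}. For a
Brownian motion with information ratio $\theta>0$, the probability of not
recovering a given loss by time $t$ is of order $t^{-3/2}e^{-\theta^2t/2}$. The
ballot exponent $3/2$ is shared by a wide class of random walks
(Iglehart~\cite{Ig}). On the control side, Liang and Young~\cite{LY} minimize the
probability of Parisian ruin with an exponential delay, which removes the age
variable. Kulldorff~\cite{Ku} and Browne~\cite{Bw} maximize the probability of
reaching a goal by a deadline when there is no unhedgeable risk.
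Stutzer~\cite{St} and Hata, Nagai and Sheu~\cite{HNS} identify optimal exponential
decay rates of underperformance probabilities. In our model the exponential rate
is already attained by a constant portfolio, so the benefit of dynamic trading
shows only in the prefactor.

Under Assumptions~\ref{ass:1} and~\ref{ass:2} below, we make four contributions.
First, we show that the minimal probability of not recovering by time $t$ is
asymptotic to a constant times $t^{-3\gamma/2}e^{-\theta^2t/2}$, and we give an
explicit feedback rule that attains this order. Second, we solve the
longest-drawdown problem asymptotically: we obtain the maximal expected time to
the first drawdown of length $D$, a Gumbel limit, and an integral test for the
duration limits that can eventually be met almost surely. Third, we prove that
rules depending only on the depth achieve the exponent $1+\sqrt\gamma/2$ and no
more. Fourth, we compute $\gamma$ from the constraint set. To our knowledge, these
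are the first sharp results on the optimal control of the longest drawdown.

Several ideas come from elsewhere. The constant $\gamma$ has the form of
Zariphopoulou's distortion power~\cite{Za}, although here the power transformation
linearizes the Bellman equation only in a scaling limit. Anomalous decay exponents
are known for scale-invariant fully nonlinear equations; see Kamin, Peletier and
V\'azquez~\cite{KPV} and Armstrong and Trokhimtchouk~\cite{AT}. There they come
from order-one switches of volatility. Ours come from adjustments of order
$t^{-1/2}$ around one portfolio. Our use of barriers and a diffusive limit follows
the approach of Hamel, Nolen, Roquejoffre and Ryzhik~\cite{HNRR,NRR} to
Fisher--KPP fronts. In that setting, Bouin and Henderson~\cite{BH} show that an
effective inverse-square potential changes the exponent $3/2$, and a similar effect
underlies our third result.

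Section~2 describes the model, and Section~3 states the problem and decomposes it
into recovery problems. Section~4 contains the results and Section~5 an example.
The proofs are in Appendix~A and use the lemmas of Appendix~B.

\section{Model Setup}

\subsection{Market and Relative Wealth}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration
$(\mathcal F_t)$. There is a risk-free rate $r_f$, and $n\le d$ risky assets and a
benchmark follow
\[
\d S_t=\mathrm{diag}(S_t)(\sigma\d W_t+\mu\d t),\qquad
\d B_t=B_t(\sigma_B^\top\d W_t+\mu_B\d t),
\]
with constant coefficients and $\sigma\sigma^\top>0$. Put
$\lambda=\sigma^\top(\sigma\sigma^\top)^{-1}(\mu-r_f\mathbf 1)$. For portfolio
weights $\pi_t$, the relative exposure is $\alpha_t=\sigma^\top\pi_t-\sigma_B$. As
in \cite{SW}, the logarithm $L$ of the ratio of wealth to the benchmark satisfies
\begin{equation}\label{eq:L}
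\d L_t=\alpha_t^\top\d W_t+b(\alpha_t)\d t,\qquad b(a):=p+q^\top a-\tfrac12|a|^2,
\end{equation}
where $p=r_f-\mu_B+\sigma_B^\top\lambda$ and $q=\lambda-\sigma_B$. We normalize
$L_0=0$ and write $\bar L_t=\max_{s\le t}L_s$.

\subsection{Admissible Controls}

The weights are confined to a set $K\subset\R^n$. A control $\alpha$ is admissible
if it is progressively measurable with values in $\K:=\sigma^\top K-\sigma_B$.
Suprema and infima over $\alpha$ refer to these controls. The following assumption
is in force throughout.

\begin{ass}\label{ass:1}
The set $\K$ is nonempty, compact and convex, $0\notin\K$, and $\max_{\K}b>0$.
\end{ass}

\begin{rem}
The conditions on $\K$ are the non-replicability assumption of \cite{SW}. The last
condition says that some admissible portfolio outgrows the benchmark. Our proofs
use only \eqref{eq:L} and the stated assumptions, and not the special form
of~$\K$.
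\end{rem}

\subsection{Information Ratio and Distortion Exponent}

Let $\theta:=\max_{a\in\K}b(a)/|a|$. The maximizer $a_*$ is unique, since
$b(a)-\theta|a|$ is strictly concave. Set
\[
v:=|a_*|,\qquad k_*:=\theta/v,\qquad \Lambda:=\theta^2/2 .
\]
With $\Pi_{\K}$ the metric projection, define for $k\ge0$
\[
a(k):=\Pi_{\K}\Big(\frac{q}{1+k}\Big),\qquad
G(k):=\min_{a\in\K}\Big\{\frac{|a|^2}{2}k-b(a)\Big\},\qquad H(k):=-kG(k).
\]
The minimum is attained at $a(k)$, which is the exposure chosen by an investor
with relative risk aversion $1+k$. By Lemma~\ref{lem:H}, $a(k_*)=a_*$.

\begin{ass}\label{ass:2}
The map $k\mapsto a(k)$ is $C^2$ in a neighborhood of $k_*$.
\end{ass}

Under this assumption we define
\begin{equation}\label{eq:gamma}
\varrho^2:=-\frac{(1+k_*)\,a_*^\top a'(k_*)}{v^2},\qquad
\gamma:=\Big(1-\frac{k_*}{1+k_*}\varrho^2\Big)^{-1}.
\end{equation}
Lemma~\ref{lem:H} shows that $0\le\varrho^2\le1$, so $1\le\gamma\le1+k_*$.
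Section~4.4 discusses Assumption~\ref{ass:2} and the meaning of $\varrho$.

\section{Optimization Problem and Decomposition}

\subsection{Main Optimization Problem}

The longest drawdown duration up to time $T$, and the first time at which a
drawdown has lasted $D$, are
\[
\mathcal D_T:=\max\{t-s:\ 0\le s\le t\le T,\ \bar L_s=\bar L_t\},\qquad
\Theta_D:=\inf\{t\ge D:\ \bar L_t=\bar L_{t-D}\}.
\]
Thus $\{\mathcal D_T<D\}=\{\Theta_D>T\}$. We study
\[
\sup_\alpha\P(\mathcal D_T<D)\qquad\text{and}\qquad M(D):=\sup_\alpha\E[\Theta_D].
\]
The quantity $M(D)$ is the longest expected tenure of a manager who is dismissed
after $D$ units of time without a new relative high.

\subsection{Decomposition into Recovery Problems}

Starting from a drawdown of depth $x>0$, let $X_s:=x-L_s$ and
$\tau_x:=\inf\{s:X_s\le0\}$. The \emph{recovery problem} with deadline $t$ is
\[
u(t,x):=\inf_\alpha\P(\tau_x>t).
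\]
Write $\mathcal L^aV:=\frac12|a|^2V_{xx}-b(a)V_x$ and
$F[V]:=\min_{a\in\K}\mathcal L^aV$. The associated HJB equation is
\begin{equation}\label{eq:HJB}
u_t=F[u]\quad(t,x>0),\qquad u(t,0)=0,\qquad u(0,x)=1 .
\end{equation}
Note that $F[V]=V_x\,G(V_{xx}/V_x)$ when $V_x>0$ and $V_{xx}\ge0$. The main
problem reduces exactly to a problem about a single recovery.

\begin{prop}\label{prop:renewal}
For every $D>0$,
\begin{equation}\label{eq:renewal}
M(D)=\sup_{0<x\le1}\ \sup_\alpha\ \frac{\E[\tau_x\wedge D]}{\P(\tau_x>D)} .
\end{equation}
If $\delta_D\ge0$ solves $\delta e^{\delta D}=1/M(D)$, then for every control and
every $T\ge0$,
\begin{equation}\label{eq:tail}
\P(\Theta_D>T)\le e^{-\delta_D(T-D)} .
\end{equation}
\end{prop}
\begin{proof}See Appendix A.1.\end{proof}

\section{Main Results}

\subsection{Results for the Recovery Problem}

The function $G$ is strictly increasing and has a unique zero $k_0>k_*$. Define
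$\hat k$ and $\phi$ on $[0,\infty)$ by
\begin{equation}\label{eq:profile}
\hat k'=\frac{H(\hat k)-\Lambda}{G'(\hat k)},\quad \hat k(0)=k_0,\qquad
\phi(x):=\int_0^x\exp\Big(\int_0^y\hat k(z)\d z\Big)\d y .
\end{equation}
Under Assumption~\ref{ass:2}, $\hat k$ decreases to $k_*$ and
$\phi(x)\sim c_\phi x^\gamma e^{k_*x}$ for some $c_\phi>0$
(Lemma~\ref{lem:profile}).

\begin{thm}\label{thm:rec}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold.

\noindent{\rm(1)} There is $C_0\in(0,\infty)$ such that, for every $Y>0$,
\[
u(t,x)=(C_0+o(1))\,\phi(x)\,t^{-3\gamma/2}
\exp\Big(-\Lambda t-\frac{\gamma x^2}{2v^2t}\Big)\qquad(t\to\infty),
\]
uniformly in $0<x\le Y\sqrt t$.

\noindent{\rm(2)} There is $t_0$ with the following property. Given a deadline
$t$, use the feedback
\begin{equation}\label{eq:rule}
\alpha_s=\Pi_{\K}\Big(\frac{q}{1+k(t-s,X_s)}\Big),\qquad
k(t,x):=\hat k(x)-\frac{\gamma x}{v^2t},
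\end{equation}
until $X_s=0$, $X_s\ge(t-s)^{2/3}$ or $t-s\le t_0$, and keep $\alpha$ constant
afterwards. For every $Y>0$, all large $t$ and $0<x\le Y\sqrt t$, the closed-loop
equation has a unique strong solution, and $\P(\tau_x>t)\le C_Y\,u(t,x)$.
\end{thm}
\begin{proof}See Appendix A.2.\end{proof}

\begin{rem}[Origin of the exponent]
Put $m=\log u-k_*x+\Lambda t$. On the scale $x\asymp\sqrt t$, equation
\eqref{eq:HJB} becomes $m_t=\frac{v^2}{2}(m_{xx}+m_x^2/\gamma)$. The constant
control $a_*$ gives the same equation with $\gamma=1$. Hence $e^{m/\gamma}$ solves
the heat equation in the limit, and the ballot factor $t^{-3/2}$ is raised to the
power $\gamma$.
\end{rem}

\begin{rem}[Portfolio management interpretation]
The rule \eqref{eq:rule} has the projection form found in \cite{SW}, but its
effective risk aversion $1+k$ falls as the drawdown deepens and as it ages. Since
$G$ is concave and $G'(k)=|a(k)|^2/2$, the tracking error is nondecreasing in both
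depth and age.
\end{rem}

\subsection{Results for the Main Optimization Problem}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold.

\noindent{\rm(1)} There is $C_1\in(0,\infty)$ such that
\[
M(D)\sim C_1D^{3\gamma/2}e^{\Lambda D}\qquad(D\to\infty).
\]
{\rm(2)} For every $y\in\R$,
\[
\lim_{T\to\infty}\ \sup_\alpha\
\P\Big(\Lambda\mathcal D_T<\log T-\frac{3\gamma}{2}\log\log T+y\Big)
=\exp\Big(-\frac{\Lambda^{3\gamma/2}}{C_1}e^{-y}\Big).
\]
{\rm(3)} Let $f:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. If
\begin{equation}\label{eq:test}
\int_0^\infty f(T)^{-3\gamma/2}e^{-\Lambda f(T)}\d T
\end{equation}
is finite, then some control satisfies $\mathcal D_T\le f(T)$ for all large $T$,
almost surely. If it is infinite, then under every control $\mathcal D_T>f(T)$ for
arbitrarily large $T$, almost surely.
\end{thm}
\begin{proof}See Appendix A.3.\end{proof}

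\begin{rem}
In (2) the control may depend on $T$ and $y$, whereas (3) concerns one control for
all horizons. We have no closed form for $C_0$ or $C_1$, and we do not claim that
the suprema are attained for fixed $D$ and $T$.
\end{rem}

\subsection{Results for Rules Depending Only on the Depth}

A \emph{depth rule} is a feedback $\alpha_t=g(\bar L_t-L_t)$, where
$g:[0,\infty)\to\K$ is Borel. We understand it in the weak sense, so that
$\bar L-L$ is a reflected diffusion, unique in law. The optimal strategies of
\cite{SW} are depth rules. Let $M_{\rm depth}(D)$ be the supremum of
$\E[\Theta_D]$ over all depth rules, where $g$ may be tailored to~$D$.

\begin{thm}\label{thm:depth}
Under Assumptions~\ref{ass:1} and~\ref{ass:2},
\[
M_{\rm depth}(D)=D^{1+\sqrt\gamma/2+o(1)}e^{\Lambda D}\qquad(D\to\infty).
\]
The exponent is attained by one rule, which satisfies $g(x)=a(k_*+\gamma/(2x))$
for large $x$.
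\end{thm}
\begin{proof}See Appendix A.4.\end{proof}

Theorem~\ref{thm:main} for the set $\{a_*\}$ gives the classical exponent $3/2$
for the constant control $a_*$. If $\gamma>1$, then
\[
\frac32\ <\ 1+\frac{\sqrt\gamma}{2}\ <\ \frac{3\gamma}{2}.
\]
In that case, reacting to the depth gains a power of $D$, and reacting also to the
age gains a further power.

\subsection{Geometric Structures Determining the Exponent}

\begin{prop}\label{prop:geo}
Fix all parameters except $\mu_B$, and consider the values of $\mu_B$ for which
Assumption~\ref{ass:1} holds.

\noindent{\rm(1)} If $K$ is semialgebraic, for example a polytope or an ellipsoid,
then Assumption~\ref{ass:2} holds for all but finitely many $\mu_B$.

\noindent{\rm(2)} If $K$ is a polytope, then for all but finitely many $\mu_B$,
\[
\varrho^2=|\mathsf Pa_*|^2/|a_*|^2 ,
\]
where $\mathsf P$ is the orthogonal projection onto the direction space of the
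smallest face of $\K$ containing $a_*$.

\noindent{\rm(3)} For every compact convex $K$ and every such $\mu_B$, without
Assumption~\ref{ass:2}, there are $c,C>0$ such that
$cD^{3/2}\le e^{-\Lambda D}M(D)\le CD^{3(1+k_*)/2}$ for large $D$.
\end{prop}
\begin{proof}See Appendix A.5.\end{proof}

\begin{rem}[Geometric interpretation]
In (2), $\varrho^2$ is the share of the tracking variance of $a_*$ that lies in
directions in which the investor can trade both ways. The exponent is anomalous
exactly when this share is positive.
\end{rem}

\section{Numerical Example}

We use the parameters of the July 2026 version of \cite{SW}. The investor trades
one asset with drift $0.09$ and volatility vector $(0.18,0)$, and
\[
r_f=0.01,\qquad \sigma_B=(0.135,0.07)^\top,\qquad\mu_B=0.085,\qquad K=[0,2].
\]
The information ratio is maximal at the interior weight $\pi\approx1.747$, where
\[
\theta\approx0.140,\qquad k_*\approx0.724,\qquad\varrho^2\approx0.868,\qquad
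\gamma\approx1.57 .
\]
The exponents for the constant control, depth rules and general controls are
$1.5$, about $1.63$, and about $2.36$. If $K$ is reduced to $[0,1.5]$, the
constraint binds strictly and all three equal $1.5$. These numbers illustrate the
size of the exponents only. Here $1/\Lambda$ is about a century, so the
asymptotic formulas should not be used for mandates of a few years.

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to
line and never depend on the control. We write
\[
\beta:=3\gamma/2,\qquad\nu:=v^2/\gamma .
\]
Appendix~B does not depend on this appendix. We use the standard fact that a
control shifted at a stopping time is, conditionally on the past, an admissible
control for the shifted Brownian motion.

\subsection{Proof of Proposition~\ref{prop:renewal}}

Fix $x\in(0,1]$, and let $R_x$ be the inner supremum in \eqref{eq:renewal}. Cut
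time into blocks $[\tau_{(j-1)x},\tau_{jx})$, $j\ge1$, with lengths $\ell_j$,
where $\tau_0=0$. Let $J$ be the first index with $\ell_J>D$, and put
\[
\Theta^x:=\sum_{j\le J}(\ell_j\wedge D).
\]
Every interval on which $\bar L$ is constant lies in one block, so
$\Theta^x\le\Theta_D$. Also, $\bar L$ increases by at most $x$ on
$[\Theta^x-D,\Theta^x]$. By continuity of $\bar L$, it follows that
$\Theta^x\to\Theta_D$ as $x\downarrow0$.

Conditioning at the start of each block gives
$\E[\Theta^x]\le R_x\sum_j\P(J=j)\le R_x$. Hence
$M(D)\le\liminf_{x\downarrow0}R_x$ by Fatou's lemma. Conversely, restarting the
same control in every block gives
$\E[\Theta^x]=\E[\tau_x\wedge D]/\P(\tau_x>D)$, so $R_x\le M(D)$. This proves
\eqref{eq:renewal}.

Let $\delta=\delta_D$. By \eqref{eq:renewal}, every control satisfies
\[
\E[e^{\delta\tau_x};\tau_x\le D]
\le1-\P(\tau_x>D)+\delta e^{\delta D}\E[\tau_x\wedge D]\le1 .
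\]
Thus $e^{\delta\tau_{jx}}\mathbf 1_{\{J>j\}}$, $j\ge0$, is a nonnegative
supermartingale starting at $1$. On $\{\Theta^x>T\}$ its supremum is at least
$e^{\delta(T-D)}$. The maximal inequality and the limit $x\downarrow0$ give
\eqref{eq:tail}. \qed

\subsection{Proof of Theorem~\ref{thm:rec}}

Let $\chi(x)\asymp x^2$ be the function of Lemma~\ref{lem:profile}, and set
\[
\xi:=\frac{\chi(x)}{t},\qquad
U(t,x):=\phi(x)\,t^{-\beta}e^{-\Lambda t-\beta\xi},\qquad Z:=\log\frac uU .
\]
We have $\beta\chi(x)=x^2/(2\nu)+O(x\log(2+x))$. Assertion (1) therefore says that
$Z$ converges to a constant, uniformly in $0<x\le Y\sqrt t$.

We compare $u$ with strict classical super- and subsolutions $V$ that vanish at
$x=0$, by examining a positive maximum of $\pm(u-V)$. At such a point
$V_x=u_x\ge0$. The subsolution inequality is therefore needed only where
$V_x\ge0$.

\medskip\noindent\textbf{Step 1: Trial functions.}
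Let $\eps(t)$ be a positive multiple of $t^{-1/4}$, let $P$ be a polynomial, and
put $V=Ue^{\eps(t)P(\xi)}$. Then $V=e^{-\Lambda t}\phi\,e^{f(t,\chi)}$ with
\[
f(t,r)=-\beta\log t-\beta r/t+\eps(t)P(r/t).
\]
Consider points with $x\le t^{2/3}$ and $\eps(|P'|+|P''|)\le A$, for a fixed $A$.
For large $t$, Lemma~\ref{lem:normal} applies with $\eta$ a multiple of $1/t$.
Computing $f_t-\mathcal Mf$ gives
\begin{equation}\label{eq:trial}
t\,\frac{V_t-F[V]}{V}
=\eps\Big\{-\frac P4+(\xi-1)P'-\frac23\xi P''\Big\}-\frac{\eps^2\xi P'^2}{\beta}
+O_A\big(t^{-1/3}(1+\xi)\big).
\end{equation}

\medskip\noindent\textbf{Step 2: Upper bound.}
Take $P=\xi-8$, so that the braces in \eqref{eq:trial} equal $1+\frac34\xi$. Let
$k=k(t,x)$ be as in \eqref{eq:rule}, and put $\tilde k=V_{xx}/V_x$. For large $t$
and $x\le t^{2/3}$, both are positive. By Lemmas~\ref{lem:profile}
and~\ref{lem:normal},
\[
|\tilde k-k|\le\frac Ct\big\{\eps x+(x\wedge1)(\log t+\xi)\big\},\qquad
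0<\frac{V_x}V\le\frac C{x\wedge1}.
\]
Since $G'$ is Lipschitz and $\xi\le Ct^{1/3}$,
\[
\mathcal L^{a(k)}V-F[V]=V_x\{G(k)+G'(k)(\tilde k-k)-G(\tilde k)\}
\le\frac{CV}{t}\big(\eps^2\xi+t^{-1/3}\big).
\]
Hence there are $\eps_0\in(0,1)$ and $t_0\ge\eps_0^{-4}$ such that
\begin{equation}\label{eq:super}
V_t>\mathcal L^{a(k)}V\ge F[V]\quad\text{if }
t\ge t_0,\ \ 0<x\le t^{2/3},\ \ t^{-1/4}\le\eps(t)\le\eps_0 .
\end{equation}

On the curve $x=t^{2/3}$ we have $k=k_*-x/(\nu t)+O(1/x)$. By
Lemma~\ref{lem:basic}(iii) and Taylor's formula, the constant control $a(k)$ gives
\begin{equation}\label{eq:lateral}
\P(\tau_x>t)\le e^{kx-H(k)t}\le Ce^{k_*x-\Lambda t-x^2/(2\nu t)}\le t^CU(t,x).
\end{equation}
On the same curve $\eps(\xi-8)\ge ct^{1/12}$. After increasing $t_0$, the
right-hand side of \eqref{eq:lateral} is therefore at most $V$.

Now take $\eps(t)=t^{-1/4}$. Before it is frozen, the feedback \eqref{eq:rule} is
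bounded and Lipschitz in the state, so it defines a unique strong solution. By
\eqref{eq:super}, $V(t-s,X_s)$ is a supermartingale up to the freezing time. At
that time the conditional probability of $\{\tau_x>t\}$ is at most $CV$. This
follows from \eqref{eq:lateral} on the curve, and from Lemma~\ref{lem:basic}(i)
when $t-s=t_0$. Thus this rule gives $\P(\tau_x>t)\le CV(t,x)$, and in particular
\begin{equation}\label{eq:upper}
Z\le C+t^{-1/4}\xi\qquad(t\ge t_0,\ 0<x\le t^{2/3}).
\end{equation}

\medskip\noindent\textbf{Step 3: Lower bound.}
Take $P=20-\xi^2$ and $\eps=t^{-1/4}$. The braces in \eqref{eq:trial} equal
$-\frac74\xi^2+\frac{10}3\xi-5\le-(1+\xi^2)$. For any fixed $N\ge1$ and large $t$,
the region $\eps\xi\le N$ lies in $\{x\le t^{2/3}\}$, and so $V_t<F[V]$ there.

Consider next points where $\eps\xi\ge N$ and $V_x\ge0$, and put $l=\log V$. By
Lemma~\ref{lem:H},
\[
F[V]/V\ge-H(l_x)-C|l_{xx}|\ge-\Lambda+c(l_x-k_*)^2-C|l_{xx}| .
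\]
By Lemma~\ref{lem:profile}, $l_x-k_*=O(1/x)-(\beta+2\eps\xi)\chi'/t$. For large
$t$, with constants independent of $N$, we obtain
\[
(l_x-k_*)^2\ge c\,\eps^2\xi^3/t,\qquad |l_{xx}|\le C\eps\xi/t,\qquad
l_t+\Lambda\le C\eps\xi^2/t .
\]
If $N$ is large, the first term dominates, and again $V_t<F[V]$.

At a fixed large time $t_1$, Lemma~\ref{lem:basic}(ii) gives
$u\ge c(x\wedge1)\ge c'V$. Also $V\to0$ as $x\to\infty$, locally uniformly in $t$.
Comparison yields
\begin{equation}\label{eq:lower}
Z\ge-C-t^{-1/4}\xi^2\qquad(t\ge t_1,\ x>0).
\end{equation}
Together with Step~2, this proves assertion (2).

\medskip\noindent\textbf{Step 4: The diffusive limit.}
Let $t_n\to\infty$. Put $m=\log u-k_*x+\Lambda t$ and
\[
m_n(s,y):=m(t_ns,\sqrt{t_n}\,y)+\gamma\log t_n,\qquad
h_0(s,y):=y\,s^{-3/2}e^{-y^2/(2v^2s)} .
\]
By Lemma~\ref{lem:profile}, locally uniformly on $(0,\infty)^2$,
\begin{equation}\label{eq:mn}
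m_n(s,y)=Z(t_ns,\sqrt{t_n}\,y)+\gamma\log h_0(s,y)+\log c_\phi+o(1).
\end{equation}
So the $m_n$ are locally uniformly bounded, by \eqref{eq:upper} and
\eqref{eq:lower}.

From $H(u_x/u)\le\Lambda$ and from $F[u]\le\mathcal L^{a_*}u$ we obtain,
respectively,
\[
m_t\ge\min_{a\in\K}\tfrac12|a|^2m_{xx},\qquad (e^m)_t\le\tfrac12v^2(e^m)_{xx}.
\]
Both inequalities also hold for $m_n$. On any parabolic cylinder, the functions
$m_n-\inf m_n$ and $e^{\sup m_n}-e^{m_n}$ are thus nonnegative supersolutions of
linear uniformly parabolic equations without lower-order terms. The
Krylov--Safonov growth lemma~\cite{KS} states that if such a function is at least
$1$ on half of an earlier subcylinder, then it is at least a fixed constant on a
later one. One of our two functions is at least $c\operatorname{osc}m_n$ on half
of the earlier subcylinder, where $c$ depends only on the bound for $|m_n|$. Hence
the oscillation of $m_n$ decreases by a fixed factor on passing to the later one.
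Iterating shows that the $m_n$ are locally equicontinuous. Pass to a subsequence
that converges locally uniformly to some $m_\infty$.

Writing $k=k_*+m_x$, equation \eqref{eq:HJB} reads $m_t=\Lambda+kG(k+m_{xx}/k)$
when $m_x$ and $m_{xx}$ are small. For $k=k_*+t_n^{-1/2}z_1$,
\[
t_n\big\{\Lambda+kG\big(k+z_2/(t_nk)\big)\big\}\longrightarrow
\tfrac12v^2z_2+\tfrac12\nu z_1^2,
\]
locally uniformly in $(z_1,z_2)$. By stability of viscosity solutions, $m_\infty$
solves $m_s=\frac12v^2m_{yy}+\frac12\nu m_y^2$. Hence $h:=e^{m_\infty/\gamma}$
solves $h_s=\frac12v^2h_{yy}$. By \eqref{eq:upper}--\eqref{eq:mn}, we have
$ch_0\le h\le Ch_0$ on the whole quadrant.

These properties force $h$ to be a multiple of $h_0$. Indeed, if $\mathsf p$ is
the Dirichlet heat kernel of the half-line, then for $0<s_0<s$,
\[
h(s,y)=\int_0^\infty\frac{\mathsf p(s-s_0,y,y')}{y'}\,y'h(s_0,y')\d y' .
\]
As $s_0\downarrow0$, the measures $y'h(s_0,y')\d y'$ have bounded mass and
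concentrate at $0$. The kernel $\mathsf p/y'$ is bounded and tends to a fixed
multiple of $h_0(s,y)$ as $(s_0,y')\to0$. This proves the claim. By
\eqref{eq:mn}, $Z(t_ns,\sqrt{t_n}\,y)$ converges to a constant $z_\infty$, locally
uniformly on $(0,\infty)^2$.

\medskip\noindent\textbf{Step 5: Convergence up to $x=0$.}
For small $\omega>0$, consider the box
\[
(1-\omega)t_n\le t\le t_n,\qquad \chi(x)\le\omega^2t_n,
\]
and the function $z:=\log(u\,e^{\Lambda t}t_n^\beta/\phi)$. On the box,
$|z-Z|\le2\beta\omega$, and $|z-z_\infty|\le A$ with $A$ independent of $\omega$
and $n$. By Step~4, $|z-z_\infty|\le(1+2\beta)\omega$ on the side
$\chi=\omega^2t_n$ for large $n$. Put $\eta=2A/(\omega t_n)$ and
\[
f^\pm(t,r):=z_\infty\pm
\Big\{(1+2\beta)\omega+\eta\Big(\frac{t_n-t}2+\omega^2t_n-r\Big)\Big\}.
\]
Then $f^-(t,\chi)\le z\le f^+(t,\chi)$ on that side and on the bottom of the box.
For $V^\pm=t_n^{-\beta}e^{-\Lambda t}\phi\,e^{f^\pm(t,\chi)}$,
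Lemma~\ref{lem:normal} gives
\[
(V^\pm_t-F[V^\pm])/V^\pm=\eta\big\{\pm\tfrac12+O(A\omega)+o(1)\big\}
\qquad(n\to\infty).
\]
For small $\omega$ and large $n$, comparison gives $V^-\le u\le V^+$ on the box.
Hence $|Z(t_n,x)-z_\infty|\le C\omega$ when $\chi(x)\le\omega^2t_n$. Combining
this with Step~4 and letting $\omega\downarrow0$, we find that
$Z(t_n,x)\to z_\infty$ uniformly in $0<x\le Y\sqrt{t_n}$, for every $Y$.

\medskip\noindent\textbf{Step 6: Uniqueness of the limit.}
Fix $\eps_1\in(0,\eps_0)$. For large $n$,
\[
Z(t_n,x)\le z_\infty+\eps_1(1+\xi)\qquad(0<x\le t_n^{2/3}).
\]
This follows from Step~5 for bounded $\xi$ and from \eqref{eq:upper} for large
$\xi$. Put $\eps(t)=\eps_1(t_n/t)^{1/4}$, which is at least $t^{-1/4}$ when $n$ is
large. By \eqref{eq:super} and \eqref{eq:lateral}, comparison on
$\{t\ge t_n,\ x\le t^{2/3}\}$ gives
\[
Z\le z_\infty+9\eps_1+\eps(t)(\xi-8).
\]
Since $\eps_1$ is arbitrary, $z_\infty=\limsup_{t\to\infty}Z(t,1)$. So the limit
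does not depend on the sequence, and assertion (1) holds with
$C_0=e^{z_\infty}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent(1) Put $\Gamma(t)=C_0t^{-\beta}e^{-\Lambda t}$. For all $x>0$,
\begin{equation}\label{eq:global}
u(t,x)\ge c(1+t)^{-\beta}e^{-\Lambda t}(x\wedge1)\quad(t\ge0),\qquad
u(t,x)\le C\,\Gamma(t)\phi(x)\quad(t\text{ large}).
\end{equation}
The first bound follows from \eqref{eq:lower}, Lemma~\ref{lem:basic}(ii) and
monotonicity in $x$. The second follows from \eqref{eq:upper} if $x\le t^{2/3}$,
and otherwise from Lemma~\ref{lem:basic}(iii) with $k=k_*-t^{-1/2}$.

We first show that little is gained by deliberately delaying recovery. Let $D\ge1$
and $0\le s\le D$. By Lemma~\ref{lem:basic}(i) and (iv), and \eqref{eq:global},
\[
\int_s^{s+1}\P(\tau_x>t)\d t\le C\,\E[X_s\wedge1;\tau_x>s]
\le\frac{Ce^{-\Lambda s}}{\Gamma(D)}\,\P(\tau_x>D).
\]
Summing over $s,s+1,\dots$ up to $D$ gives, for every control and every $x$,
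\begin{equation}\label{eq:delay}
\int_s^D\P(\tau_x>t)\d t\le\frac{Ce^{-\Lambda s}}{\Gamma(D)}\,\P(\tau_x>D).
\end{equation}
Let $M_s(D)$ be the right-hand side of \eqref{eq:renewal} with
$\E[\tau_x\wedge s]$ in the numerator. By \eqref{eq:delay},
\begin{equation}\label{eq:trunc}
\Gamma(D)M_s(D)\le\Gamma(D)M(D)\le\Gamma(D)M_s(D)+Ce^{-\Lambda s}.
\end{equation}
Taking $s=0$ shows that $\Gamma(D)M(D)\le C$.

Now fix $s>0$. The numerator of $M_s(D)$ depends only on the control before time
$s$. By dynamic programming, its denominator may be replaced by
$\E[u(D-s,X_s);\tau_x>s]$. We claim that, as $D\to\infty$,
\[
\E[u(D-s,X_s);\tau_x>s]=(1+o(1))\,\Gamma(D)\,e^{\Lambda s}\,\E[\phi(X_s);\tau_x>s],
\]
uniformly in the control and in $x\le1$. Since $F[\phi]=-\Lambda\phi$, It\^o's
formula gives $e^{\Lambda s}\E[\phi(X_s);\tau_x>s]\ge\phi(x)\ge x$. On
$\{X_s\le Y\}$ we apply Theorem~\ref{thm:rec}. On $\{X_s>Y\}$ we use
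\eqref{eq:global} and
\[
\sup_{\alpha,\ x\le1}\ x^{-1}\,\E[\phi(X_s);\tau_x>s,\ X_s>Y]\longrightarrow0
\qquad(Y\to\infty).
\]
This holds because $X$ reaches $1$ before $0$ with probability at most $Cx$, its
subsequent displacement up to time $s$ has uniformly Gaussian tails, and $\phi$
grows only exponentially. The claim follows, and therefore
\[
\lim_{D\to\infty}\Gamma(D)M_s(D)
=\sup_{\alpha,\ 0<x\le1}
\frac{\E[\tau_x\wedge s]}{e^{\Lambda s}\,\E[\phi(X_s);\tau_x>s]}>0 .
\]
By \eqref{eq:trunc}, the upper and lower limits of $\Gamma(D)M(D)$ are positive
and differ by at most $Ce^{-\Lambda s}$. Letting $s\to\infty$ proves (1).

\medskip\noindent(2) By (1), $\delta_DM(D)\to1$ and $D/M(D)\to0$. So
\eqref{eq:tail} bounds $\P(\Theta_D>zM(D))$, for every control, by a function of
$z$ that converges to $e^{-z}$ locally uniformly and in $L^1(0,\infty)$. Choose
controls with $\E[\Theta_D]/M(D)\to1$. Their tail functions have integrals tending
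to $1$, so they also converge to $e^{-z}$ in $L^1$. Being monotone, they converge
locally uniformly on $(0,\infty)$. Thus
$\sup_\alpha\P(\Theta_D>zM(D))\to e^{-z}$ locally uniformly. If
$\Lambda D=\log T-\beta\log\log T+y$, then
$T/M(D)\to\Lambda^\beta e^{-y}/C_1$, which gives (2).

\medskip\noindent(3) Let $I_j=\{t:j\le f(t)<j+1\}$, a bounded interval. By (1),
the integral \eqref{eq:test} is finite if and only if $\sum_j|I_j|/M(j)<\infty$.
Also $\sum_jj/M(j)<\infty$.

Suppose the integral is finite. By \eqref{eq:renewal}, for each $j$ there are
$x_j\in(0,1]$ and a control with
$\P(\tau_{x_j}>j)\le2\E[\tau_{x_j}\wedge j]/M(j)$. Let this control equal $a_*$
after time $j$, so that $\tau_{x_j}<\infty$. Concatenate blocks as follows: a
block starting in $I_j$ uses the $j$th control and ends when $L$ has risen by
$x_j$. Call such a block bad if it lasts longer than $j$. The lengths of the
blocks starting in $I_j$, truncated at $j$, sum to at most $|I_j|+j$. The expected
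number of bad blocks is therefore at most $\sum_j2(|I_j|+j)/M(j)<\infty$. Each
interval of constancy of $\bar L$ lies in one block and $f\to\infty$, so
$\mathcal D_T\le f(T)$ for all large $T$.

Suppose the integral is infinite, and fix a control. Restart $L$ at the left
endpoint of $I_j$. Wherever the restarted running maximum is constant, so is
$\bar L$. By \eqref{eq:tail}, the conditional probability that the first half of
$I_j$ contains no interval of constancy of length $j+1$ is at most
$\exp\{-\delta_{j+1}(|I_j|/2-j-1)\}$. The product of these bounds over $j\ge j_0$
vanishes for every $j_0$. Hence, almost surely, $\mathcal D_T\ge j+1>f(T)$ at the
midpoints $T$ of infinitely many $I_j$. \qed

\subsection{Proof of Theorem~\ref{thm:depth}}

For a depth rule $g$, write $\Sigma=|g|^2/2$ and abbreviate $b(g)$ to $b$. Let
$\P_x$ be the law of the diffusion with generator
$\Sigma\partial_x^2-b\,\partial_x$, and let $\tau$ be its hitting time of $0$.

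\medskip\noindent\textbf{Step 1: Reduction to excursion lengths.}
The process $\bar L$ is the local time of the depth at $0$. Let $\mathfrak n(t)$
be the It\^o measure of the excursions longer than $t$. The scale function may be
normalized to have derivative $1$ at $0$, and excursion theory~\cite{IM,SVY} gives
\[
\mathfrak n(t)=\lim_{x\downarrow0}\frac{\P_x(\tau>t)}x,\qquad
\E[\Theta_D]=\frac1{\mathfrak n(D)}\int_0^D\mathfrak n(t)\d t .
\]
The inequalities of Lemma~\ref{lem:basic}, and hence \eqref{eq:delay}, also hold
for weak solutions. They give $c\le\int_0^1\mathfrak n\le C$. Applying
\eqref{eq:delay} with $s=(\beta/\Lambda)\log D$ and Fatou's lemma, we obtain for
large $D$
\[
\frac c{\mathfrak n(D)}\le\E[\Theta_D]
\le\frac{C\log D}{\mathfrak n(D)}+Ce^{\Lambda D},
\]
uniformly in $g$. It therefore suffices to prove that
$\inf_g\mathfrak n(t)=t^{-1-\sqrt\gamma/2+o(1)}e^{-\Lambda t}$.

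Let $\psi$ solve $\Sigma\psi''-b\psi'=-\Lambda'\psi$ for a constant $\Lambda'$,
with $\psi(0)=0$ and $\psi'(0)=1$. Where $\psi>0$, put
\[
y:=\frac{\psi'}\psi-k_*,\qquad j:=\frac b{2\Sigma}-k_*,\qquad r:=y-j,\qquad
Q:=\psi^2\exp\Big(-\int_0^x\frac b\Sigma\Big).
\]
Then $Q'/Q=2r$. With $h_a$ as in Lemma~\ref{lem:H}, we have almost everywhere
\begin{equation}\label{eq:ric}
y'=-\mathcal E+\frac{\Lambda-\Lambda'}\Sigma,\qquad
\mathcal E:=\frac{\Lambda-h_g(k_*+y)}\Sigma
=r^2+\frac{\Lambda-b^2/(4\Sigma)}\Sigma .
\end{equation}

\medskip\noindent\textbf{Step 2: A rule attaining the exponent.}
Take $g=a(\hat k(x))$ for $x\le x_1$ and $g=a(k_*+\gamma/(2x))$ for $x>x_1$, and
let $\Lambda'=\Lambda$. Then $\psi=\phi$ on $[0,x_1]$. For $g=a(k)$ we have
$\Sigma=G'(k)$, $b=kG'(k)-G(k)$ and $h_g(k)=H(k)$. Taylor's formula at $k_*$
gives, for $x>x_1$,
\[
j=\frac{\gamma-1}{2x}+O(x^{-2}),\qquad
\mathcal E=r^2+\frac{\gamma-1}{4x^2}+O(x^{-3}).
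\]
As long as $w:=xy$ stays in $[\gamma/2,2\gamma]$, equation \eqref{eq:ric} becomes
\[
xw'=\gamma/4-(w-\gamma/2)^2+O(1/x).
\]
By Lemma~\ref{lem:profile}, $w(x_1)\to\gamma$ as $x_1\to\infty$. Fix $x_1$ large.
Then $w$ never leaves $[\gamma/2,2\gamma]$, and it converges to
$(\gamma+\sqrt\gamma)/2$. Thus $\psi$ is positive and increasing, and
$2xr\to1+\sqrt\gamma$.

Define $\chi_g$ by $\chi_g(0)=0$ and $\chi_g'=Q^{-1}\int_0^xQ/\Sigma$, so that
$\Sigma(\chi_g''+2r\chi_g')=1$. The function $Q$ is regularly varying with index
$1+\sqrt\gamma$. By Karamata's theorem, $\chi_g\asymp x^2$ and
$\Sigma\chi_g'^2/\chi_g\to(1+\sqrt\gamma/2)^{-1}$. For
$0<\beta'<1+\sqrt\gamma/2$, choose $A$ with
$\beta'^2\Sigma\chi_g'^2\le\beta'\chi_g+A$. Direct differentiation shows that
\[
V(t,x):=\psi(x)\,t^{-\beta'}\exp\{-\Lambda t-(\beta'\chi_g(x)+A)/t\}
\]
satisfies $V_t\ge\Sigma V_{xx}-bV_x$. For a large fixed $t_2$,
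\[
\P_x(1<\tau\le2)\le C\min(x,e^{-cx^2})\le CV(t_2,x).
\]
By the Markov property and It\^o's formula,
$\P_x(t+1<\tau\le t+2)\le CV(t_2+t,x)$. Moreover $\tau<\infty$ almost surely,
since $b(g(x))\to b(a_*)>0$. Summing over $t,t+1,\dots$ gives
$\mathfrak n(t)\le Ct^{-\beta'}e^{-\Lambda t}$ for $t\ge1$.

\medskip\noindent\textbf{Step 3: A pointwise inequality.}
Fix $\gamma'>\gamma$. In the rest of the proof, constants may depend on $\gamma'$
but not on $g$. Regard $\mathcal E$ as a function of
$(g,y)\in\K\times[-k_*,\infty)$. By Lemma~\ref{lem:H}, it is nonnegative and
vanishes only at $(a_*,0)$. Also $\mathcal E/y^2\to1$ as $y\to\infty$. For $g$
near $a_*$ and small $\tilde y$,
\[
(\tilde y-j)^2+\frac{\Lambda-b^2/(4\Sigma)}\Sigma
\ge\frac{\Lambda-H(k_*+\tilde y)}\Sigma\ge\frac{\tilde y^2}{\gamma'} .
\]
Taking $\tilde y=\gamma'j/(\gamma'-1)$ shows that
$\mathcal E\ge r^2+j^2/(\gamma'-1)$ near $(a_*,0)$. It follows that, for some
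$x_0$ and all $(g,y)$,
\begin{equation}\label{eq:point}
\mathcal E\ge c(y^2+j^2),\qquad
\sqrt{\gamma'}\,r+y\le x\mathcal E+\frac{\gamma'+\sqrt{\gamma'}}{2x}
\quad(x\ge x_0).
\end{equation}
Indeed, the first bound follows by compactness. Near $(a_*,0)$, the second follows
by writing its left-hand side as $(1+\sqrt{\gamma'})r+j$ and completing squares.
Elsewhere $\mathcal E\ge c$, so $|r|+|y|\le C\sqrt{\mathcal E}\le C'\mathcal E$.

\medskip\noindent\textbf{Step 4: A lower bound for every rule.}
Let $R$ be large. Reflecting the diffusion at $R$ makes $\tau$ stochastically
smaller. Let $\Lambda'=\Lambda_R>0$ be the principal eigenvalue on $(0,R)$ with
$\psi(0)=\psi'(R)=0$. Then $\psi$ is increasing, so $y\ge-k_*$. An eigenfunction
with slope $1$ at $0$ has integral equal to the reciprocal of its eigenvalue with
respect to the speed measure $\Sigma^{-1}e^{-\int b/\Sigma}\d x$. Hence all terms
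in the spectral expansion of the reflected excursion tail are positive. Keeping
the first gives
\begin{equation}\label{eq:spec}
\mathfrak n(t)\ge e^{-\Lambda_Rt}\Big/\Big(\Lambda_R\int_0^R\frac Q\Sigma\Big).
\end{equation}

If $\Lambda_R>\Lambda$, then $y'\le-c(y^2+\Lambda_R-\Lambda)$. Since $y$ is finite
on $(0,R]$, this forces $\Lambda_R\le\Lambda+C/R^2$. Put
$N=N_R:=R\sqrt{(\Lambda-\Lambda_R)^+}$. Comparison in the inequality
$y'\le-cy^2+CN^2/R^2$, together with $y\ge-k_*$, gives
\begin{equation}\label{eq:y}
-C\Big(\frac1{1+R-x}+\frac NR\Big)\le y(x)\le C\Big(\frac1x+\frac NR\Big).
\end{equation}

We now bound $Q$. On $[0,x_0]$ we have $Q\le C$, since $\Lambda_R$ is bounded. For
$x\ge x_0$, \eqref{eq:ric} and \eqref{eq:point} give
\[
\sqrt{\gamma'}\,r\le-(xy)'+\frac{CN^2}R+\frac{\gamma'+\sqrt{\gamma'}}{2x}.
\]
Integrating and using \eqref{eq:y}, we obtain
\[
\log Q\le(1+\sqrt{\gamma'})\log R+C(1+N^2)\qquad\text{on }(0,R/2].
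\]
For $x\in[R/2,R]$ we estimate $\int_{R/2}^xr$ in two ways. First, with
$\omega=1+R-x$, we have $r-y=-j\le\omega\mathcal E+C/\omega$. Hence
$r\le-(\omega y)'+CN^2/R+C/\omega$, and by \eqref{eq:y} the integral is at most
$C(1+N^2+\log R)$. Second, $j$ does not depend on $R$. Integrate \eqref{eq:ric}
over $[R/2,R]$ for the eigenfunction of the interval $(0,2R)$, and use
\eqref{eq:point} and \eqref{eq:y} for that eigenfunction. This gives
$\int_{R/2}^Rj^2\le C(1+N_{2R}^2)/R$. Since $r\le y+|j|$, the Cauchy--Schwarz
inequality bounds the integral by $C(1+N+N_{2R})$.

Inserting these estimates in \eqref{eq:spec}, we find a constant $A$ such that,
for all $g$, all $t>0$ and all large $R$,
\begin{multline}\label{eq:two}
\log\big(e^{\Lambda t}\mathfrak n(t)\big)\ge\frac t{R^2}(N_R^2-A)-A(1+N_R^2)\\
-(2+\sqrt{\gamma'})\log R-A\min(\log R,N_{2R}).
\end{multline}
Choose $R$ with $t=4(A+1)R^2$. Applied with $2R$ in place of $R$, the right-hand
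side of \eqref{eq:two} is at least $N_{2R}^2-A'\log R$ for a constant $A'$. If
this is nonnegative, then $\mathfrak n(t)\ge e^{-\Lambda t}$. Otherwise
$N_{2R}\le\sqrt{A'\log R}$, and \eqref{eq:two} applied with $R$ gives
\[
\log\big(e^{\Lambda t}\mathfrak n(t)\big)
\ge-(1+\sqrt{\gamma'}/2)\log t-C\sqrt{\log t}.
\]
Both bounds are uniform in $g$. Letting $\gamma'\downarrow\gamma$ completes the
proof. \qed

\subsection{Proof of Proposition~\ref{prop:geo}}

\noindent(1) Changing $\mu_B$ changes $p$ but not the map $a(\cdot)$. This map is
semialgebraic, hence $C^2$ outside a finite set. Each value of $k_*$ determines
$p$ through $b(a(k_*))=k_*|a(k_*)|^2$. So only finitely many $\mu_B$ are
exceptional.

\medskip\noindent(2) Outside a finite set of $k$, the smallest face containing
$a(k)$ is locally constant. There $a(k)$ is the projection of $q/(1+k)$ onto the
affine hull of that face. Hence $a'(k)=-\mathsf Pa(k)/(1+k)$, and we conclude by
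\eqref{eq:gamma} and the argument in (1).

\medskip\noindent(3) Let $w=q-(1+k_*)a_*$ be the gradient of $b(a)-\theta|a|$ at
$a_*$. For small $\eps>0$, the set
\[
\hat K=\{a:\ \mathrm{dist}(a,\K)\le\eps,\ w^\top(a-a_*)\le0\}
\]
is compact and convex, contains $\K$, and avoids $0$. By concavity it has the same
$\theta$, $a_*$ and $k_*$. Near $a_*$ it is a half-space if $w\ne0$, and the whole
space if $w=0$. So $\Pi_{\hat K}$ is affine near $q/(1+k_*)=a_*+w/(1+k_*)$, and
$\hat K$ satisfies Assumption~\ref{ass:2}. The value $M(D)$ is monotone in the
constraint set. Apply Theorem~\ref{thm:main} to $\{a_*\}$, where $\gamma=1$, and
to $\hat K$, where $\gamma\le1+k_*$. \qed

\section{Auxiliary Estimates}

\begin{lem}\label{lem:H}
Let $h_a(k):=b(a)k-\frac12|a|^2k^2$ for $a\in\K$ and $k\ge0$.
\begin{itemize}
\item[\rm(i)] The derivative $G'(k)=\frac12|a(k)|^2$ is Lipschitz and bounded away
from $0$. We have $H(k)=\max_ah_a(k)\le\Lambda$, and $h_a(k)=\Lambda$ exactly when
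$(a,k)=(a_*,k_*)$. In particular, $a(k_*)=a_*$.
\item[\rm(ii)] Under Assumption~\ref{ass:2}, $\varrho^2\in[0,1]$, the functions
$G$ and $H$ are $C^3$ near $k_*$, and
\[
-H''(k_*)=v^2+k_*G''(k_*)=\nu,\qquad\Lambda-H(k)\ge c(k-k_*)^2\quad(k\ge0).
\]
\end{itemize}
\end{lem}
\begin{proof}
(i) The first assertion follows from the envelope theorem and the Lipschitz
continuity of $\Pi_{\K}$. The others follow from
$h_a(k)\le\theta|a|k-\frac12|a|^2k^2\le\theta^2/2$.

(ii) Let $z(k)=q/(1+k)$ and $a'=a'(k_*)$. Since
$(z(k_*)-a_*)^\top(a(k)-a_*)\le0$ for all $k$, we have $(z(k_*)-a_*)^\top a'=0$.
Projections are firmly nonexpansive, so
\[
|a'|^2\le a'^\top z'(k_*)=-\frac{a'^\top z(k_*)}{1+k_*}=-\frac{a'^\top a_*}{1+k_*}.
\]
Hence $\varrho^2\ge0$ and $(1+k_*)|a'|\le v$, which gives $\varrho^2\le1$. The
formula for $H''$ follows from $G''(k_*)=a_*^\top a'$. The last bound follows from
$\nu>0$, part (i), and $H(k)\le Ck-ck^2$.
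\end{proof}

\begin{lem}\label{lem:basic}
For all controls and all $x>0$, the following hold.
\begin{itemize}
\item[\rm(i)] $\E[\tau_x\wedge1]\le C(x\wedge1)$. If $x\le1$, then $X$ reaches $1$
before $0$ with probability at most $Cx$.
\item[\rm(ii)] $\P(\tau_x>t)\ge c_t(x\wedge1)$ for every $t$, where $c_t>0$.
\item[\rm(iii)] For $k\ge0$, the constant control $a(k)$ gives
$\P(\tau_x>t)\le e^{kx-H(k)t}$.
\item[\rm(iv)] The function $u$ is nondecreasing in $x$, continuous away from the
corner $(0,0)$, and a classical solution of \eqref{eq:HJB}. For $s\le t$,
\[
\P(\tau_x>t)\ge\E[u(t-s,X_s);\tau_x>s],
\]
and the right-hand side is the infimum over all continuations after time $s$.
\end{itemize}
The inequalities remain valid in any filtration in which $W$ is a Brownian motion.
\end{lem}
\begin{proof}
(i) For large $N$, the function $g(x)=1-e^{-Nx}$ satisfies $\mathcal L^ag\le-c$ on
$[0,1]$ for all $a\in\K$. Let $x\le1$, and let $\varsigma$ be the exit time from
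$(0,1)$. It\^o's formula gives $c\,\E[\varsigma]+g(1)\P(X_\varsigma=1)\le Nx$.
Finally, $\tau_x\wedge1\le\varsigma+\mathbf 1_{\{X_\varsigma=1\}}$.

(ii) Choose $R\ge1$ such that $\P(\sup_{s\le t}|L_s|<R)\ge\frac12$ for all
controls. Since $G(k_0)=0$, the process $e^{k_0X}$ is a submartingale. So, for
$x<R$, $X$ reaches $R$ before $0$ with probability at least
$(e^{k_0x}-1)/(e^{k_0R}-1)$.

(iii) This is Markov's inequality for $e^{kX_t}$.

(iv) The operator $F$ is concave, Lipschitz and uniformly elliptic. Take smooth
initial data that vanish near $0$ and increase to $\mathbf 1_{(0,\infty)}$. The
corresponding Cauchy--Dirichlet problems have bounded classical solutions, with
interior $C^{2+\eps}$ estimates controlled by the supremum norm
\cite[Chapter~6]{Kr}. Their monotone limit $\tilde u$ is a classical solution. By
barriers, it attains the data of \eqref{eq:HJB} away from the corner. It\^o's
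formula for the approximations gives the displayed inequality with $\tilde u$ in
place of $u$. It\^o's formula for $\tilde u$, along piecewise constant nearly
minimizing controls as in \cite[Chapter~IV]{FS}, gives the reverse inequality for
the infimum. The corner causes no loss in Fatou's lemma, because the payoff
vanishes on $\{\tau_x=t\}$. Hence $\tilde u=u$. Monotonicity follows from that of
$\tau_x$.
\end{proof}

In the remaining two lemmas, Assumption~\ref{ass:2} is in force. Put
$\kappa:=\phi'/\phi$ and
\[
\mathcal Az:=G'(\hat k)z''+\{G(\hat k)+G'(\hat k)(2\kappa-\hat k)\}z' .
\]

\begin{lem}\label{lem:profile}
{\rm(i)} The function $\hat k$ decreases to $k_*$. We have
$F[\phi]=-\Lambda\phi$, $\phi(x)\ge x$ and $\kappa\asymp1+1/x$. As $x\to\infty$,
\[
\hat k=k_*+\frac\gamma x+O\Big(\frac{\log x}{x^2}\Big),\qquad
\phi\sim c_\phi x^\gamma e^{k_*x},\qquad |\kappa-\hat k|+|\kappa'|=O(x^{-2}).
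\]
{\rm(ii)} There is $\chi\in C^2(0,\infty)$ with $\mathcal A\chi=1$, $\chi(0+)=0$,
$\chi'\asymp x$, $\chi''$ bounded, and
\[
\chi'(x)=\frac{2x}{3v^2}+O(\log(2+x)).
\]
\end{lem}
\begin{proof}
(i) The right-hand side of the equation for $\hat k$ is locally Lipschitz, and it
is negative except at $k_*$. Hence $\hat k\downarrow k_*$. By Lemma~\ref{lem:H},
\[
\Big(\frac1{\hat k-k_*}\Big)'=\frac1\gamma+O(\hat k-k_*),
\]
which gives the expansions of $\hat k$ and $\phi$. Equation \eqref{eq:profile}
implies $(\phi'G(\hat k))'=-\Lambda\phi'$. Since $G(k_0)=0$, we obtain
$F[\phi]=\phi'G(\hat k)=-\Lambda\phi$. The remaining estimates follow from
\[
\kappa-\hat k=\frac{H(\hat k)-\Lambda}{G(\hat k)},\qquad
\kappa'=\kappa(\hat k-\kappa).
\]

(ii) Let $Q=1/\{\kappa^2(\Lambda-H(\hat k))\}$. Differentiation gives
\[
\frac{Q'}Q=2(\kappa-\hat k)-\frac{H'(\hat k)}{G'(\hat k)}
=2\kappa-\hat k+\frac{G(\hat k)}{G'(\hat k)},
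\]
so $\mathcal Az=G'(\hat k)Q^{-1}(Qz')'$. By (i), $Q\asymp x^2$ and $Q'/Q=O(1/x)$
on $(0,\infty)$, and $Q=cx^2(1+O(x^{-1}\log x))$ at infinity. Also
$G'(\hat k)=v^2/2+O(1/x)$. The function with $\chi(0)=0$ and
$\chi'=Q^{-1}\int_0^xQ/G'(\hat k)$ therefore has the stated properties.
\end{proof}

\begin{lem}\label{lem:normal}
For $f\in C^2$, put
\[
\mathcal Mf(r):=f'(r)+\tfrac23rf''(r)+rf'(r)^2/\beta,\qquad
z:=f\circ\chi,\qquad V:=\phi e^z .
\]
There is $c_0>0$ with the following property. If at a point $x>0$ we have
$|f'(\chi)|\le\eta$, $|f''(\chi)|\le\eta^2$ and $\eta(1+x)\le c_0$, then at that
point $V'/V\asymp1+1/x$ and
\begin{align*}
V''/V'&=\hat k+z'+O\big((x\wedge1)(\eta+\eta^2x^2)\big),\\
\Lambda+F[V]/V&=\mathcal Mf(\chi)+O\big(\eta^2(1+x)^{4/3}+\eta^3x^3\big).
\end{align*}
The implied constants do not depend on $f$, $\eta$ or $x$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:profile}, $z'=O(\eta x)$ and $z''=O(\eta+\eta^2x^2)$. For small
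$c_0$ we have $V'/V=\kappa+z'\asymp\kappa$, and
\[
\frac{V''}{V'}=\hat k+\Delta,\qquad
\Delta:=\frac{(2\kappa-\hat k)z'+z'^2+z''}{\kappa+z'}
=z'+\frac{(\kappa-\hat k)z'+z''}{\kappa+z'} .
\]
This proves the first expansion and shows that $\Delta=O(\eta x)$. Put
$E:=G(\hat k+\Delta)-G(\hat k)-G'(\hat k)\Delta$. Since
$\kappa G(\hat k)=-\Lambda$, we have the exact identity
\begin{align*}
\Lambda+F[V]/V&=\mathcal Az+G'(\hat k)z'^2+(\kappa+z')E\\
&=f'+G'(\hat k)\chi'^2(f''+f'^2)+(\kappa+z')E .
\end{align*}
As $G'$ is Lipschitz, $E=O(\eta^2x^2)$. For bounded $x$, both this expression and
$\mathcal Mf$ therefore equal $f'+O(\eta^2)$. For large $x$, Taylor's formula at
$k_*$ gives
\[
(\kappa+z')E=\tfrac12k_*G''(k_*)z'^2+O(\eta^2x+\eta^3x^3).
\]
Using $G'(\hat k)=v^2/2+O(1/x)$ and $v^2+k_*G''(k_*)=v^2/\gamma$, we obtain
\[
\Lambda+F[V]/V=f'+\tfrac12v^2\chi'^2\big(f''+f'^2/\gamma\big)
+O(\eta^2x+\eta^3x^3).
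\]
Finally, $\frac12v^2\chi'^2=\frac23\chi+O(x\log x)$, which gives the second
expansion.
\end{proof}

\end{document}
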